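\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Refinement Inequalities by Averaging]{Refinement Inequalities Among
Symmetric Divergence Measures by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Taneja proved thirteen refinement inequalities among the differences of six
symmetric divergence measures, for finite probability distributions with
positive entries. The measures are \textit{triangular discrimination},
\textit{Jensen--Shannon divergence}, \textit{Hellinger discrimination},
\textit{J-divergence}, \textit{arithmetic-geometric mean divergence} and
\textit{symmetric $\chi^2$-divergence}. We give one short proof of all thirteen.
A change of variable turns them into comparisons between averages of the
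numbers $1\leqslant z\leqslant\dots\leqslant z^5$. Twelve follow by adjoining
larger terms to an average or removing smaller ones, and the remaining one
follows from the arithmetic-geometric mean inequality. The argument also explains
the constants, shows that they are best possible, and settles the case of equality.
\end{abstract}

\maketitle

\section{Introduction}

For $n\geqslant2$, write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\}.
\]
We compare six measures of the divergence between $P,Q\in\Gamma_n$. After
defining them we drop the argument $(P\|Q)$.

\medskip
\textbf{$\bullet$ Hellinger Discrimination}
\[
h(P\|Q)=\frac12\sum_{i=1}^n(\sqrt{p_i}-\sqrt{q_i})^2 .
\]

\textbf{$\bullet$ Triangular Discrimination}
\[
\Delta(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i}.
\]

\textbf{$\bullet$ Symmetric Chi-square Divergence}
\[
\Psi(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
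\]

\textbf{$\bullet$ J-Divergence}
\[
J(P\|Q)=\sum_{i=1}^n(p_i-q_i)\ln\frac{p_i}{q_i}.
\]

\textbf{$\bullet$ Jensen--Shannon Divergence}
\[
I(P\|Q)=\frac12\sum_{i=1}^n\Big(p_i\ln\frac{2p_i}{p_i+q_i}
+q_i\ln\frac{2q_i}{p_i+q_i}\Big).
\]

\textbf{$\bullet$ Arithmetic-Geometric Mean Divergence}
\[
T(P\|Q)=\sum_{i=1}^n\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
\]

When $I$ and $T$ are added, the terms containing $\ln\frac{p_i+q_i}{2}$ cancel,
and we obtain
\begin{equation}\label{JIT}
I+T=\tfrac14J .
\end{equation}

The measures $J$, $I$ and $T$ go back to Jeffreys \cite{jef}, Sibson \cite{sib}
and Taneja \cite{tan95}, respectively. Taneja \cite{tan} arranged all six in an
increasing chain, and then refined it by thirteen inequalities among their
differences. These results are Theorems \ref{chain} and \ref{main} below, and the
second is the main theorem of \cite{tan}. Its proof factors the second derivative
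of the generating function of each difference. It then forms thirteen quotients
of these second derivatives and maximizes each one by a further differentiation.
Parts of the first chain also follow from monotonicity in a parameter
\cite{tanG}. The later papers \cite{tanS,tanN} quote the refinement and extend it
to other measures, again one inequality at a time. We know of no other proof of
the whole refinement.

Two of our ingredients are known. Comparing divergences through the second
derivatives of their generating functions is the method of \cite{tan}, where the
derivatives in Section~2 already appear. After a normalization, these derivatives
are the weight functions in the integral representation of $f$-divergences, which
Reid and Williamson \cite{rw} tabulate for the common measures.

Our contribution is to write the six weights as polynomials in one variable
$z\geqslant1$ and to divide their differences by $z-1$. The terms of Taneja's
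theorem then become averages of powers of $z$, and their order can be read off.
No quotient has to be differentiated or maximized. The proof needs five second
derivatives, Jensen's inequality and one use of the arithmetic-geometric mean
inequality. It assumes no result from the papers above.

\section{Csisz\'ar's $f$-Divergence}

The $f$-divergence \cite{csi} generated by $f:(0,\infty)\to\mathbb R$ is
\[
C_f(P\|Q)=\sum_{i=1}^n q_i\,f\Big(\frac{p_i}{q_i}\Big).
\]
For $x>0$ put
\[
z=\frac{x+1}{2\sqrt x}.
\]
Thus $z\geqslant1$, with equality only at $x=1$. We say that $C_f$ has
\textit{weight} $\varphi$ if $f$ is twice differentiable, $f(1)=0$, and
\[
f''(x)=\frac{2}{(x+1)^3}\,\varphi(z)\qquad(x>0).
\]
A linear combination of measures has the same linear combination of their
weights as its weight.

\begin{proposition}\label{jensen}
Let $C_f$ have weight $\varphi$. If $\varphi\geqslant0$ on $[1,\infty)$, then
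$C_f\geqslant0$. If in addition $\varphi>0$ on $(1,\infty)$, then $C_f>0$ for
$P\neq Q$.
\end{proposition}

\begin{proof}
The function $f$ is convex, so Jensen's inequality gives
$C_f\geqslant f(\sum_i p_i)=f(1)=0$. In the second case $f$ is strictly convex.
Equality then forces all the ratios $p_i/q_i$ to coincide, that is, $P=Q$.
\end{proof}

\begin{proposition}\label{weights}
The six measures have the following weights:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccccc}
\text{measure}&\frac14\Delta&I&h&\frac18J&T&\frac1{16}\Psi\\ \hline
\text{weight}&1&z^2&z^3&z^4&2z^4-z^2&4z^6-3z^4
\end{array}
\]
\end{proposition}

\begin{proof}
Five of the generating functions, with their second derivatives, are
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
C_f&f(x)&f''(x)\\ \hline
\frac14\Delta&\dfrac{(x-1)^2}{4(x+1)}&\dfrac{2}{(x+1)^3}\\
I&\dfrac x2\ln x-\dfrac{x+1}2\ln\dfrac{x+1}2&\dfrac1{2x(x+1)}\\
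h&\dfrac{(\sqrt x-1)^2}{2}&\dfrac1{4x^{3/2}}\\
\frac18J&\dfrac{(x-1)\ln x}{8}&\dfrac{x+1}{8x^2}\\
\frac1{16}\Psi&\dfrac{(x-1)^2(x+1)}{16x}&\dfrac{x^3+1}{8x^3}
\end{array}
\]
Multiply the last column by $(x+1)^3/2$. The first four rows give $1$, $z^2$,
$z^3$ and $z^4$. The fifth gives $4z^6-3z^4$, because
$x^3+1=(x+1)^3-3x(x+1)$. The weight of $T$ follows from \eqref{JIT}.
\end{proof}

\section{Inequalities Among the Measures}

\begin{theorem}[Taneja {\cite[Theorem 3.1]{tan}}]\label{chain}
For all $P,Q\in\Gamma_n$,
\begin{equation}\label{six}
\tfrac14\Delta\leqslant I\leqslant h\leqslant\tfrac18J\leqslant T
\leqslant\tfrac1{16}\Psi .
\end{equation}
\end{theorem}

\begin{proof}
The differences of consecutive weights are
\begin{equation}\label{steps}
z^2-1,\quad z^2(z-1),\quad z^3(z-1),\quad z^2(z^2-1),\quad (4z^4-z^2)(z^2-1).
\end{equation}
All are nonnegative for $z\geqslant1$, so Proposition \ref{jensen} applies.
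\end{proof}

\section{Difference of Divergence Measures}

Label the terms of \eqref{six} by the letters $\Delta,I,h,J,T,\Psi$. If $X$ comes
after $Y$, let $D_{XY}$ be the term labelled $X$ minus the term labelled $Y$,
\textit{numerical factors included}. For instance,
$D_{I\Delta}=I-\frac14\Delta$ and $D_{\Psi J}=\frac1{16}\Psi-\frac18J$.

Write the weight of $D_{XY}$ as $(z-1)\,g_{XY}(z)$. By \eqref{steps},
\begin{equation}\label{g}
\begin{gathered}
g_{I\Delta}=1+z,\qquad g_{hI}=z^2,\qquad g_{Jh}=z^3,\qquad g_{TJ}=z^2+z^3,\\
g_{\Psi T}=4z^4+4z^5-z^2-z^3 .
\end{gathered}
\end{equation}
Every other $g_{XY}$ is a sum of consecutive members of this list. For example,
$g_{Th}=g_{Jh}+g_{TJ}=z^2+2z^3$. Dividing $g_{XY}$ by the sum of its coefficients
gives the \textit{average}
\[
m_{XY}(z)=\frac{g_{XY}(z)}{g_{XY}(1)} .
\]
(Only in $m_{\Psi T}$ do negative coefficients occur.) Hence
\begin{equation}\label{key}
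\frac{2}{g_{XY}(1)}\,D_{XY}\quad\text{has weight}\quad 2(z-1)\,m_{XY}(z).
\end{equation}

\section{Refinement Inequalities}

\begin{theorem}[Taneja {\cite[Theorem 5.1]{tan}}]\label{main}
For all $P,Q\in\Gamma_n$,
\begin{align}
&D_{I\Delta}\leqslant\tfrac23D_{h\Delta}\leqslant2D_{hI}\leqslant D_{TJ},
\label{A}\\
&D_{I\Delta}\leqslant\tfrac23D_{h\Delta}\leqslant\tfrac12D_{J\Delta}
\leqslant\tfrac13D_{T\Delta}\leqslant D_{TJ},\label{B}\\
&D_{TJ}\leqslant\tfrac23D_{Th}\leqslant2D_{Jh}\leqslant\tfrac16D_{\Psi\Delta}
\label{C}\\
&\qquad\leqslant\tfrac15D_{\Psi I}\leqslant\tfrac29D_{\Psi h}
\leqslant\tfrac14D_{\Psi J}\leqslant\tfrac13D_{\Psi T}.\notag
\end{align}
Moreover, all these inequalities are strict when $P\neq Q$.
\end{theorem}

\begin{proof}
Replace each term of the three chains by the corresponding average $m_{XY}$,
obtained from \eqref{g}. This gives
\begin{equation}\label{a}
\frac{1+z}{2}<\frac{1+z+z^2}{3}<\frac{z^2}{1}<\frac{z^2+z^3}{2},
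\end{equation}
\begin{equation}\label{b}
\begin{aligned}
\frac{1+z}{2}&<\frac{1+z+z^2}{3}<\frac{1+z+z^2+z^3}{4}\\
&<\frac{1+z+2z^2+2z^3}{6}<\frac{z^2+z^3}{2},
\end{aligned}
\end{equation}
\begin{equation}\label{c}
\begin{aligned}
\frac{z^2+z^3}{2}&<\frac{z^2+2z^3}{3}<\frac{z^3}{1}
\overset{(*)}{<}\frac{1+z+z^2+z^3+4z^4+4z^5}{12}\\
&<\frac{z^2+z^3+4z^4+4z^5}{10}<\frac{z^3+4z^4+4z^5}{9}\\
&<\frac{4z^4+4z^5}{8}<\frac{4z^4+4z^5-z^2-z^3}{6}.
\end{aligned}
\end{equation}
The denominators are the numbers $g_{XY}(1)$, and each constant in
\eqref{A}--\eqref{C} is $2$ divided by the matching denominator. By \eqref{key}
and Proposition \ref{jensen}, it therefore suffices to prove
\eqref{a}--\eqref{c} for $z>1$.

An average $a/b$ increases when we \textit{adjoin} terms with a larger average
or \textit{remove} terms with a smaller one. Precisely, for $b,d>0$,
\[
\frac{a+c}{b+d}>\frac ab\ \text{ if }\ \frac cd>\frac ab,
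\qquad
\frac{a-c}{b-d}>\frac ab\ \text{ if }\ \frac cd<\frac ab\ \text{ and }\ d<b .
\]
Since $1<z<z^2<z^3$, we may proceed as follows. In \eqref{a}, adjoin $z^2$,
remove $1+z$, and adjoin $z^3$. In \eqref{b}, adjoin in turn $z^2$, $z^3$ and
$z^2+z^3$, and then remove $1+z$. For the first two steps of \eqref{c}, adjoin
$z^3$ and remove $z^2$.

For $(*)$, the arithmetic-geometric mean inequality for twelve terms gives
\[
\frac{1+z+z^2+z^3+4z^4+4z^5}{12}\geqslant z^{(0+1+2+3+16+20)/12}=z^{7/2}>z^3 .
\]
The last four steps of \eqref{c} remove in turn $1+z$, $z^2$, $z^3$ and
$z^2+z^3$. Each of these has average at most $z^3$, while the current average
exceeds $z^3$ from $(*)$ onwards. So each removal increases the average.
\end{proof}

\section{Final Comments}

\begin{itemize}
\item[(i)] \textit{The constants are best possible for every $n\geqslant2$.}
Let $A\leqslant B$ be any of the inequalities in \eqref{A}--\eqref{C}, and let
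$\varepsilon>0$. The averages attached to $A$ and $B$ are continuous and equal to
$1$ at $z=1$. Hence, by \eqref{key}, the generating function of
$(1+\varepsilon)A-B$ is convex on some open interval containing $x=1$. Choose
$P\neq Q$ with all the ratios $p_i/q_i$ in this interval. Jensen's inequality
gives $B\leqslant(1+\varepsilon)A$, and Proposition \ref{jensen} gives $A>0$.
As $\varepsilon$ is arbitrary, no inequality $A\leqslant\lambda B$ with
$\lambda<1$ holds for all $P,Q\in\Gamma_n$.

\medskip
\item[(ii)] The same weights prove the bound
\begin{equation}\label{star}
D_{\Psi T}\leqslant\tfrac1{64}D^*,\qquad
D^*(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^4}{(p_iq_i)^{3/2}},
\end{equation}
which is stated in \cite[Section 6]{tan} with the proof omitted. The measure
$D^*$ is generated by $f(x)=(x-1)^4x^{-3/2}$. With $y=x+x^{-1}=4z^2-2$ we have
\[
f''(x)=\frac{15y^2-12y-36}{4x^{3/2}}=\frac{48(z^2-1)(5z^2-1)}{4x^{3/2}},
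\]
so $D^*$ has weight $48z^3(z^2-1)(5z^2-1)$. By \eqref{steps}, the weight of
$\frac1{64}D^*-D_{\Psi T}$ is
\[
\tfrac14z^2(z^2-1)(z-1)(15z^2-z-4),
\]
which is nonnegative for $z\geqslant1$. This proves \eqref{star}. Together with
Theorem \ref{main}, it yields the chain
\[
D_{J\Delta}\leqslant\tfrac12D_{\Psi J}\leqslant\tfrac23D_{\Psi T}
\leqslant\tfrac1{96}D^*,
\]
by which Taneja \cite{tan} refined two inequalities of Dragomir, \v Sunde and
Bu\c se \cite{dsb}.
\end{itemize}

\end{document}
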